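\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathsf e}
\newcommand{\hh}{\mathsf h}
\newcommand{\ff}{\mathsf f}
\newcommand{\kk}{\mathfrak k}
\newcommand{\g}{\mathfrak g}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{Space Forms of Optimal Control\\ for Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We call a smooth control-affine system with quadratic cost a space form if, on an open set of ample covectors, the Jacobi curve of an extremal depends up to congruence only on its energy. We classify space forms locally, for any number of states and of pointwise independent controls, up to coordinate changes and the addition of a total derivative and a constant to the cost. They are the controllable linear-quadratic problems, the rank one symmetric spaces (with a constant K\"ahler magnetic field allowed), and a family with fewer controls than states that is governed by the Schwarzian derivative. With one control, the only nonlinear space form is a two-state example of Clelland, Moseley and Wilkens. If the Jacobi curve is also independent of the energy, then the problem is locally linear-quadratic.
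\end{abstract}

\section{Introduction}

In~\cite{CMW13}, Clelland, Moseley and Wilkens equipped the point-affine distributions of~\cite{CMW09} with a quadratic cost, listed the homogeneous examples with one control and two or three states, and computed their extremals. One of their nonlinear examples, Case~1.2, is
\begin{equation}\label{cmw}
\dot x^1=x^2,\qquad \dot x^2=x^2(j_0+u),\qquad Q=\tfrac12g_0u^2,
\end{equation}
and its extremals are elementary functions. We will see that this system is a counterpart in optimal control of the sphere and the hyperbolic plane, and we will find all such counterparts.

Let $v_0,\dots,v_s$ be smooth vector fields on an $n$-manifold $M$, with $s\ge1$ and $v_1,\dots,v_s$ pointwise independent. Let $W$ be a smooth function. We consider the fixed-time problem
\[
\dot x=v_0(x)+\sum_{i=1}^su^iv_i(x),\qquad \int\Big(\tfrac12|u|^2-W(x)\Big)dt\to\min .
\]
For a vector field $Y$ put $h_Y(\lambda)=\lambda(Y)$, and write $h_i=h_{v_i}$. The normal extremals are the trajectories on $\pi\colon T^*M\to M$ of the Hamiltonian, or \emph{energy},
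\[
H=h_0+\tfrac12\sum_{i=1}^s h_i^2+W .
\]
Our conventions are $\omega=dp\wedge dx$ and $dH=\omega(\cdot,\vec H)$.

Two systems are \emph{equivalent} if their Hamiltonians correspond, up to an additive constant, under the cotangent lift of a diffeomorphism followed by a translation $p\mapsto p+dS$. The translation adds a total derivative to the cost, so it does not change the optimal trajectories. The point-affine isometries of~\cite{CMW13} are equivalences with $S=0$.

The curvature of such a system is carried by its \emph{Jacobi curves}~\cite{AG97,AZ02,ZL09}. The Jacobi curve of $\lambda\in T^*M$ is the germ at $t=0$ of the curve of Lagrangian subspaces
\[
J_\lambda(t)=\big(e^{-t\vec H}\big)_*\ker\pi_*\big|_{e^{t\vec H}\lambda}\subset T_\lambda(T^*M).
\]
The covector $\lambda$ is \emph{ample} if the derivatives at $t=0$ of sections of $J_\lambda$ span $T_\lambda(T^*M)$. This is Kalman's condition for the linearization along the extremal. Two Jacobi curves are \emph{congruent} if a symplectic isomorphism carries one to the other, preserving~$t$.

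We say that the system is a \emph{space form} on a nonempty open set $\Omega\subset T^*M$ if all covectors in $\Omega$ are ample, and any two of them with the same energy have congruent Jacobi curves. No symmetry is assumed, and $\Omega$ may be arbitrarily small. There are three kinds of examples.
\begin{itemize}
\item[(L)] \emph{Controllable linear-quadratic problems}: $H$ is a polynomial of degree two in $(x,p)$, and Kalman's condition holds.
\item[(R)] \emph{Rank one symmetric spaces} of dimension at least two: $H=\frac12|p+a|^2$, where $da=0$, or the space is K\"ahler and $da$ is a constant multiple of the K\"ahler form.
\item[(S)] \emph{Schwarzian systems}: for $g_0>0$, $m\ge0$ and positive integers $l_1,\dots,l_m$,
\begin{gather}
\dot y=e^\theta,\qquad\dot\theta=u^0,\qquad \dot\chi_{a,1}=e^{\theta/2}u^a,\qquad \dot\chi_{a,j+1}=e^\theta\chi_{a,j}\quad(1\le a\le m,\ 1\le j<l_a),\label{schw}\\
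\text{with running cost }\ \tfrac12g_0(u^0)^2+\tfrac12\sum_{a}(u^a)^2 .\nonumber
\end{gather}
For $m=0$ this is equivalent to~\eqref{cmw}.
\end{itemize}
Our main result, Theorem~\ref{main}, is that near every point of $\pi(\Omega)$ a space form is equivalent to one of these. In particular, an analogue of Riemann's flatness theorem holds: if all the Jacobi curves on an open set of ample covectors are congruent, then the problem is locally linear-quadratic.

Linear-quadratic problems serve as the constant curvature models in the work of Agrachev, Barilari and Rizzi~\cite{ABR18,BR16}. To our knowledge, no converse was known. Zero curvature does not force triviality for general control systems~\cite{Ser09}, so the quadratic form of the cost matters. The closest rigidity theorems that we know concern special classes:
\begin{itemize}
\item Doubrov and Zelenko~\cite{DZ11} show that a scalar Lagrangian of order $k\ge3$ with vanishing Wilczynski invariants is equivalent to $(y^{(k)})^2$. They allow changes of the independent variable.
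\item Szab\'o~\cite{Sza91} proves the Riemannian result that we use when $s=n$.
\item Assenza, Marshall Reber and Terek~\cite{AMT24} classify magnetic systems of constant magnetic sectional curvature.
\end{itemize}
It is asked in~\cite{ABR18} whether a sub-Riemannian structure can have a curvature operator independent of the covector. We obtain a negative answer for $s<n$ when the whole Jacobi curve is required to be constant. We do not settle the question for that single operator.

The projective symmetry of the system with $m=0$ is familiar from Schwarzian mechanics~\cite{Gal18,Kry22}, and that of chains of integrators is also known~\cite{GK12}. Our normalization of frames is that of Drinfeld and Sokolov~\cite{DS85} and of Doubrov and Zelenko~\cite{DZ13}; it replaces the normal frames of Zelenko and Li~\cite{ZL09}. The rescaling in Appendix~\ref{appA} is a form of nilpotent approximation~\cite{Her91}.

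\section{Normal forms for space forms}

Suppose that the system is a space form on $\Omega$, and let $x\in\pi(\Omega)$. Choose $\lambda\in\Omega$ over $x$ with $\pi_*\vec H(\lambda)\ne0$. The method of characteristics gives a local solution of $H(dS)=H(\lambda)$ with $dS_x=\lambda$. After an equivalence we may therefore assume, on a small connected neighborhood $U$ of $x$, that
\[
W=0,\qquad v_0\neq0,\qquad \Omega\text{ contains the zero section.}
\]
Shrinking $U$, we may also assume that some interval of energies is attained in $\Omega$ over every point of~$U$. Put
\[
D_j=\operatorname{span}\{\ad_{v_0}^iv_a:\ 0\le i<j,\ 1\le a\le s\}.
\]
Along the zero section, the $j$th osculating space of the Jacobi curve is $\pi_*^{-1}D_j$. These curves are ample and congruent, so each $D_j$ has constant rank and $D_n=TU$.

\begin{Lemma}\label{bracket}
$[D_1,D_j]\subset D_j$ for all $j$.
\end{Lemma}

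The proof is in Appendix~\ref{appA}. By the Jacobi identity and induction on $i$, it follows that $[D_i,D_j]\subset D_{i+j-1}$.

\subsection{Canonical framings}\label{sec-frames}

The operators $\ad_{v_0}^j$ induce surjective bundle maps $D_1\to D_{j+1}/D_j$, whose kernels increase with~$j$. Choose the orthonormal frame $v_1,\dots,v_s$ adapted to these kernels. Then there are integers $l_a$ such that the fields $Z_{a,j}=\ad_{v_0}^{j-1}v_a$, $1\le j\le l_a$, form a frame, and $\ad_{v_0}^{l_a}v_a\in D_{l_a}$. For $\alpha=(a,j)$ write $|\alpha|=j$ and $h_\alpha=h_{Z_\alpha}$. The fields
\[
E_\alpha=\frac{\partial}{\partial h_\alpha},\qquad F_\alpha=\vec h_\alpha-\frac12\sum_\beta h_{[Z_\alpha,Z_\beta]}E_\beta
\]
form a Darboux frame on $T^*U$.

Give $h_\alpha$ degree $|\alpha|$. Let $\cP_d$ be the space of functions on $T^*U$ that are polynomial of degree at most $d$ on the fibers; thus $\cP_d=0$ for $d<0$. Put
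\[
\cX_d=\sum_\alpha\big(\cP_{d+|\alpha|}E_\alpha+\cP_{d-|\alpha|+1}F_\alpha\big).
\]
Since $h_{[Z_\alpha,Z_\beta]}\in\cP_{|\alpha|+|\beta|-1}$, the Hamiltonian field of an element of $\cP_d$ lies in $\cX_{d-1}$. Checking on generators, we obtain
\begin{equation}\label{orders}
\cX_d\cP_i\subset\cP_{d+i},\qquad[\cX_d,\cX_i]\subset\cX_{d+i},\qquad\vec H\cP_d\subset\cP_{d+1},\qquad[\vec H,\cX_d]\subset\cX_{d+1}.
\end{equation}

Regard the frame as a symplectic trivialization $\phi\colon V\to T_\lambda(T^*U)$. Grade $V=\bigoplus V_w$ by giving $E_\alpha$ \emph{weight} $|\alpha|-\frac12$ and $F_\alpha$ weight $\frac12-|\alpha|$. The vertical space is $\phi(V_{>0})$, and
\begin{equation}\label{Xd}
\cX_d=\sum_w\cP_{d+w+1/2}\,\phi(V_w).
\end{equation}
Tensors on $V$, and in particular $\g=\mathfrak{sp}(V)=\bigoplus\g_j$, inherit the grading. The \emph{leading term} of a tensor is its nonzero component of lowest weight.

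Define structure functions $A$ and $T$ by
\[
[\vec H,\phi\xi]=\phi(A\xi),\qquad[\phi\xi,\phi\eta]=\phi\big(T(\xi,\eta)\big),\qquad\xi,\eta\in V.
\]
Then $A$ takes values in $\g$. By~\eqref{orders} and~\eqref{Xd}, the components of weight $j$ of $A$ and of weight $w$ of $T$ satisfy
\begin{equation}\label{degrees}
A_j\in\cP_{j+1},\qquad T_w\in\cP_{w-1/2}.
\end{equation}
In particular, \emph{$T$ has only components of positive weight}. This will be the source of rigidity.

The component $A_{-1}$ is the constant map
\[
\ff\colon\quad E_{a,j}\mapsto-E_{a,j-1}\ (j>1),\qquad E_{a,1}\mapsto-F_{a,1},\qquad F_{a,j}\mapsto F_{a,j+1},
\]
where $F_{a,l_a+1}=0$. It belongs to an $\mathfrak{sl}_2$-triple $(\ee,\hh,\ff)$ in $\g$ with $\hh=2w$ on $V_w$. Thus $V$ is a sum of irreducible modules of dimensions $2l_a$.

The form $\omega(\ff\xi,\xi)$ is positive definite on $V_{1/2}$. Hence every submodule of $V$ is symplectic, and the centralizer $K_0$ of the triple in $Sp(V)$ is compact. The Lie algebra of $K_0$ is $\kk_0=\g_0^\ee$, where $\g_j^\ee=\g_j\cap\ker\ad\ee$. We will often use that $\ff$ is injective on the positive weight spaces of any finite-dimensional module.

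\begin{Lemma}\label{DS}
The framing can be chosen so that~\eqref{Xd} still holds and
\[
A=\ff+\kappa+R,\qquad\kappa\in\kk_0,\qquad R\in\bigoplus_{j\ge1}\g_j^\ee.
\]
Put $\cD R=\vec HR+[\kappa,R]$. If $\lambda$ and $\mu$ have congruent Jacobi curves, then one element of $K_0$ conjugates $\cD^iR(\lambda)$ to $\cD^iR(\mu)$ for all $i\ge0$.
\end{Lemma}

\begin{proof}
Replacing $\phi$ by $\phi g$ replaces $A$ by $g^{-1}Ag+g^{-1}\vec Hg$. The choice $g=\exp g_i$, with $g_i\in\cP_i\otimes\g_i$ and $i\ge1$, preserves~\eqref{Xd}. It adds $[\ff,g_i]$ to $A_{i-1}$ and leaves the lower components unchanged. Since $\g_{i-1}=[\ff,\g_i]\oplus\g_{i-1}^\ee$, we can normalize $A_0,A_1,\dots$ in turn.

A congruence gives a curve $g(t)$ in $Sp(V)$ that relates the values of $A$ along the two extremals by the same rule. It preserves $V_{>0}$, its osculating spaces and their skew-orthogonal complements, hence every $V_{\ge w}$. So $g=g_0\exp g_+$, with $g_0$ of weight zero and $g_+\in\g_{>0}$. The components of weight $-1$ show that $g_0\in K_0$, and so $g_0$ preserves the normal form. A leading term $g_i$ of $g_+$ would then satisfy $[\ff,g_i]\in\g_{i-1}^\ee$, which is impossible. Thus $g(t)\in K_0$, and $\cD^iR$ transforms by conjugation.
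\end{proof}

\subsection{Fewer controls than states}

Assume that $s<n$. Since $D_1$ is involutive and $D_2\ne D_1$, we have $v_0\notin D_1$ on a dense open set $U'\subset U$. Over a point of $U'$, the energy levels are paraboloids. More precisely, $H$, $h_1,\dots,h_s$ and $n-s-1$ further linear functions are polynomial coordinates on the fiber.

\begin{Lemma}\label{energy}
After shrinking $U$ and changing the framing by a map $U\to K_0$, we have
\[
A=\cA(H)+\kappa_*,\qquad\cA(c)=\ff+\kappa^\circ+\sum_{j\ge1}\cA_j(c).
\]
Here $\kappa^\circ\in\kk_0$ is constant, and $\cA_j$ is a polynomial with constant coefficients in $\g_j^\ee$. The function $\kappa_*$ takes values in the Lie algebra $\kk$ of a compact connected group $K\subset K_0$ that commutes with every $\cA(c)$.
\end{Lemma}

\begin{proof}
Fix a $K_0$-invariant norm. On a fiber over $U'$, the polynomial $|\cD^iR|^2$ depends only on $H$ on an open set, hence everywhere. So $\cD^iR$ is a bounded polynomial on each paraboloid, and is constant there. Therefore
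\[
\cD^iR=\sum_kR_{ik}(x)H^k.
\]
The coefficients can be read off on a line in the fiber along which $H$ is quadratic. So they extend smoothly to $U$, and the formula holds there.

By~\eqref{degrees}, $\kappa=\kappa_0(x)+\sum h_a\kappa_a(x)$. Applying $\cD$ and comparing coefficients gives
\begin{equation}\label{Rik}
v_aR_{ik}=-[\kappa_a,R_{ik}]\quad(1\le a\le s),\qquad v_0R_{ik}=R_{i+1,k}-[\kappa_0,R_{ik}].
\end{equation}
Hence the algebra of $K_0$-invariant polynomials in the $R_{ik}$ is annihilated by $v_1,\dots,v_s$ and preserved by $v_0$. It is then annihilated by every $D_j$, so it consists of constants.

Invariant polynomials separate the orbits of a compact group, so every finite subfamily of the $R_{ik}$ stays in one orbit. Choose a finite subfamily with the same stabilizer as the whole family. A smooth local change of framing makes it constant, and then all the $R_{ik}$ are constant. Let $K$ be the identity component of their stabilizer. By~\eqref{Rik}, $\kappa_a\in\kk$ for $a\ge1$, and the component $\kappa^\circ$ of $\kappa_0$ orthogonal to $\kk$ is uniquely determined. It is therefore constant and $K$-invariant.
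\end{proof}

For $\alpha\in V^*\otimes\g$ put $\partial\alpha(\xi,\eta)=\alpha(\xi)\eta-\alpha(\eta)\xi$. Put $\eta^\flat=\omega(\cdot,\eta)$ and $z=\phi^{-1}\vec H$, so that $dH\circ\phi=z^\flat$. The Jacobi identity and the definitions give
\begin{gather}
\vec HT+A\cdot T=\partial(dA\circ\phi),\qquad\vec Hz+Az=0,\label{bianchi}\\
A\xi=T(z,\xi)-(\phi\xi)z.\label{dz}
\end{gather}
Let
\[
\cT=(\Lambda^2V^*\otimes V)/\partial(V^*\otimes\kk),
\]
and denote classes in $\cT$ by a bar. The triple, the group $K$ and every $\cA(c)$ act on $\cT$. Since $\cA(c)$ has leading term $\ff$, \emph{no nonzero subspace of $\cT_{>0}$ is invariant under $\cA(c)$}.

Fix $c$, and consider the span in $\cT_{>0}\oplus V$ of the $K$-orbits of all values of $(\bar T,z)$ on the level $H=c$ in $T^*U$. By~\eqref{bianchi}, this span is invariant under
\[
(\tau,\eta)\mapsto\big(\cA(c)\tau-\bar\partial(\eta^\flat\otimes\cA'(c)),\ \cA(c)\eta\big).
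\]
So it meets $\cT_{>0}\oplus0$ trivially. It is therefore the graph of a $K$-equivariant map $\Psi\colon\Xi\to\cT_{>0}$, where $\Xi\subset V$ is invariant under $K$ and $\cA(c)$, and
\begin{equation}\label{Psi}
\cA(c)\Psi(\eta)-\Psi(\cA(c)\eta)=\bar\partial\big(\eta^\flat\otimes\cA'(c)\big).
\end{equation}

We also need a connection. Since $K$ is compact, $\partial$ is injective on $V^*\otimes\kk$. Choose a graded $K$-invariant complement to its image, and write $T=T^\circ+\partial\gamma$ accordingly. Then $\gamma$ is a $K$-connection on $T^*U$ with torsion $-T^\circ$. Let $\Theta$ be its curvature. By~\eqref{degrees}, $\gamma(V_w)$ has coefficients in $\cP_{-w-1/2}$. By~\eqref{orders}, $\Theta(V_w,V_{w'})$ has coefficients in $\cP_{-w-w'-1}$. Thus
\begin{equation}\label{Theta}
\Theta(V_w,V_{w'})=0\qquad\text{if }w+w'>-1.
\end{equation}

Moreover, the first Bianchi identity determines $\Theta$ from the torsion and its covariant derivative. To see this, suppose that a $\kk$-valued two-form $\Theta$ satisfies the torsion-free identity. Evaluate the identity on two vectors of $V_{>0}$ and one of $V_{<0}$, and take the component in $V_{<0}$. Since $\kk$ acts faithfully on $V_{<0}$, we get $\Theta(V_{>0},V_{>0})=0$. Likewise $\Theta(V_{<0},V_{<0})=0$. The pair symmetry of curvature tensors, for an invariant inner product with $V_{>0}\perp V_{<0}$, gives $\Theta(V_{>0},V_{<0})=0$.

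\medskip\noindent
{\bf Case I.1.} Suppose that $\cA$ is constant. By~\eqref{Psi}, the image of $\Psi$ is invariant, so it is zero. The connection is then torsion-free, and hence flat. A parallel framing comes from local Darboux coordinates $(x,p)$ in which the fibers are $x=\text{const}$.

In this framing $T=0$ and $dA$ has values in $\kk$, so~\eqref{bianchi} gives $dA=0$. Thus $\vec H$ is affine and $H$ is quadratic in $(x,p)$. The difference between $p\,dx$ and the Liouville form is closed and vanishes on the fibers, so it is the differential of a function on the base. Since $H$ is polynomial on the fibers, the resulting equivalence extends to the whole fibers. The system is of type~(L).

\medskip\noindent
{\bf Case I.2.} Suppose that $\cA$ is not constant. Let $j\ge1$ be the least index for which $\cA_j$ is not constant, and fix $c$ with $\rho=\cA_j'(c)\ne0$. Since $\cA_j(H)\in\cP_{j+1}$, we have $H\in\cP_{j+1}$ and $\vec H\in\cX_j$. Therefore $\Xi\subset V_{\ge-j-1/2}$. We will use the following fact, which is proved in Appendix~\ref{appB}.

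\begin{Lemma}\label{algebra}
Let $0\ne\rho\in\g_j^\ee$ with $j\ge1$, and let $0\ne\eta\in V_w$. Assume either
\begin{itemize}
\item[\rm(a)] $\ff\eta=0$ and $w+j>0$; or
\item[\rm(b)] $w=\frac12-j$, $\ff\eta\ne0$ and $\ff^2\eta=0$.
\end{itemize}
Then $\bar\partial(\eta^\flat\otimes\rho)\notin\ff\,\cT$.
\end{Lemma}

\emph{Step 1: the leading terms of $\Xi$.} Let $\Xi_0$ be the graded space spanned by the leading terms of elements of $\Xi$. It is $\ff$-invariant. The map $\Psi$ raises weights by at least $j+1$. Otherwise, by~\eqref{Psi}, its lowest order part $\Xi_0\to\cT_{>0}$ would be nonzero and would commute with $\ff$, which is impossible. So $\Psi$ induces a map $\psi\colon\Xi_0\to\cT$ of weight $j+1$, with
\begin{equation}\label{psi}
\ff\psi(\eta)-\psi(\ff\eta)=\bar\partial(\eta^\flat\otimes\rho).
\end{equation}

Let $0\ne z_0\in\Xi_0$ have weight $-j-\frac12$. Then $\ff z_0=0$, so $z_0$ generates an irreducible module $V'$ with a weight basis $z_0,\dots,z_{2j+1}$ such that $\ff z_{i+1}=z_i$. Put
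\[
C=\sum_{i=0}^{2j}(-1)^iz_{i+1}^\flat\otimes\ad_\ff^i\rho.
\]
Then $\ff C=z_0^\flat\otimes\rho$, and $C\equiv(2j+1)z_1^\flat\otimes\rho$ modulo the image of $\ff$. Since $\psi(z_0)$ has weight $\frac12$, equation~\eqref{psi} gives $\psi(z_0)=\bar\partial C$.

We claim that
\begin{equation}\label{Xi0}
\Xi_0\subset V_{-j-1/2}.
\end{equation}
If not, apply $\ff$ repeatedly to a homogeneous element of higher weight. There are two possible outcomes.
\begin{itemize}
\item We reach a nonzero $\eta\in\Xi_0$ of weight greater than $-j-\frac12$ with $\ff\eta=0$. Then~\eqref{psi} contradicts Lemma~\ref{algebra}(a).
\item We reach $\eta\in\Xi_0$ of weight $\frac12-j$ with $\ff\eta=z_0\ne0$. Then~\eqref{psi} shows that $\bar\partial\big((\eta+(2j+1)z_1)^\flat\otimes\rho\big)\in\ff\,\cT$. This contradicts Lemma~\ref{algebra}(b).
\end{itemize}

\emph{Step 2: the value of $j$.} Take a point of the level at which $z\ne0$; any point over $U'$ will do. Let $z_0$ be the leading term of $z$. Define $V'$ and $C$ as above, and let $V''$ be the skew-orthogonal complement of $V'$. Then $T_{1/2}=\partial(C+\alpha)$, where $\alpha\in V^*\otimes\kk$ has weight $\frac12$. Thus $\alpha$ vanishes on $V_w$ for $w\ne-\frac12$.

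Let $\xi_0\in V_w$, with $w>0$ and $\omega(\xi_0,z_0)=0$. It is the leading term of a vector $\xi$ with $\omega(\xi,z)=0$. Then $\phi\xi$ is tangent to the level, so $(\phi\xi)z\in\Xi$. By~\eqref{dz}, this vector has weight at least $w-j$. By~\eqref{Xi0}, it vanishes. The component of weight $w-j$ of~\eqref{dz} is therefore
\begin{equation}\label{key}
C(z_0)\xi_0-C(\xi_0)z_0=\delta_{j1}\,\ff\xi_0.
\end{equation}

Put $\nu=\omega(z_0,z_{2j+1})\ne0$. Then $C(V'')=0$ and $C(z_{2j-i})=\nu\ad_\ff^i\rho$. In particular, $C(z_0)$ commutes with $\ff$. Since the vectors of positive weight generate $V''$ under $\ff$, equation~\eqref{key} shows that $C(z_0)=\delta_{j1}\ff$ on $V''$.

Hence $C(z_0)$, and with it $\rho$, preserves $V''$ and $V'$. On $V'$ we must have $\nu\rho=\beta\ee^j$ for some $\beta\in\R$. Now
\[
\ad_\ff^{2j}\ee^j=(-1)^j(2j)!\,\ff^j,\qquad\ee^jz_0=\frac{(2j+1)!}{j+1}z_j.
\]
So~\eqref{key} with $\xi_0=z_{2j}$ reads
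\[
\beta\,(2j)!\Big((-1)^j-\frac{2j+1}{j+1}\Big)=\delta_{j1}.
\]
If $j>1$, then $\beta=0$ and $\rho=0$, a contradiction. Therefore $j=1$, and
\begin{equation}\label{rho}
\nu\rho=-\tfrac15\ee\ \text{ on }V',\qquad\nu\rho=-\tfrac12\ee\ \text{ on }V''.
\end{equation}

Since $\cA_1(H)\in\cP_2$, the polynomial $\cA_1$ is affine. So $\rho$ is independent of $c$, and the argument applies to every level. By~\eqref{rho}, $\rho$ determines $V'$ and $\nu$, hence $z_0$ up to sign. The component of $z$ in $V_{-3/2}$ is thus a continuous function on $T^*U$ with at most three values. It is therefore a nonzero constant $z_0$.

The connected group $K$ commutes with $\rho$, so it preserves $V'$ and acts trivially on it. By~\eqref{Xi0}, $z$ is constant on each level and fixed by $K$. The same is then true of $\bar T=\Psi(z)$.

\smallskip
\emph{Step 3: the energy level is locally a Lie group.} From~\eqref{rho} we compute, for $\eta\in V''$,
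\begin{equation}\label{table}
\begin{gathered}
\partial C(z_1,z_0)=-z_0,\qquad\partial C(z_1,z_2)=z_2,\qquad\partial C(z_0,z_2)=z_1,\\
\partial C(z_0,\eta)=\ff\eta,\qquad\partial C(z_1,\eta)=\tfrac12\hh\eta .
\end{gathered}
\end{equation}
In particular $\bar\partial C\ne0$. Choose the complement that defines $\gamma$ so that it contains the $K$-invariant tensor $\partial C$. Then $T^\circ$ is a $K$-invariant function of $H$ with leading term $\partial C$. By the Bianchi identity, $\Theta$ is also a $K$-invariant function of $H$.

Let $\Sigma=\{H=0\}$, and consider the principal $K$-bundle of framings over $\Sigma$. The horizontal fields corresponding to $z^\perp=\ker z^\flat$, together with the fields generated by $\kk$, trivialize its tangent bundle and have constant structure functions. They form a Lie algebra $\mathfrak l=z^\perp\oplus\kk$, with
\[
[\xi,\eta]=T^\circ(\xi,\eta)-\Theta(\xi,\eta),\qquad[\kappa,\xi]=\kappa\xi .
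\]
Give $\kk$ degree $0$, and give a vector with leading term in $V_w$ degree $w+\frac12$. By~\eqref{Theta}, this makes $\mathfrak l$ a filtered Lie algebra. The leading terms of $z^\perp$ span $\langle z_0,z_1,z_2\rangle\oplus V''$.

Choose a $K$-fixed $\mathsf x\in z^\perp$ with leading term $z_1$, and let $\mathfrak l_\mu$ be the generalized eigenspaces of $\ad\mathsf x$. By~\eqref{table}, $\mathfrak l_{\pm1}$ are lines, $\mathfrak l_0=\R\mathsf x\oplus\kk$, and the remaining spaces are $\mathfrak l_w\cong V''_w$ with $w\in\frac12+\mathbb Z$. Every nonzero element of $\mathfrak l_\mu$ has degree exactly $\lceil\mu\rceil$.

For $w,w'\in\frac12+\mathbb Z$, the bracket $[\mathfrak l_w,\mathfrak l_{w'}]$ lies in $\mathfrak l_{w+w'}$ and has degree at least $w+w'+1$. So it vanishes, and the sum $\mathfrak v$ of these spaces is an abelian ideal.

The form $\omega$, extended by zero on $\kk$, is a two-cocycle on $\mathfrak l$. It is nondegenerate on $\mathfrak v$, because it is nondegenerate on $V''$. By the cocycle identity, the skew-orthogonal complement $\mathfrak r$ of $\mathfrak v$ is a subalgebra, and it acts symplectically on $\mathfrak v$. It contains $z$ and $\kk$. The leading terms of $\mathfrak r\cap z^\perp$ span $\langle z_0,z_1,z_2\rangle$, so $K$ acts trivially on $\mathfrak r\cap z^\perp$.

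We may thus choose $\mathsf x$ in $\mathfrak r$. This does not change the ideal $\mathfrak v$, and now $\mathfrak r=\mathfrak l_{-1}\oplus\mathfrak l_0\oplus\mathfrak l_1$. By~\eqref{table}, $\mathfrak l_{\pm1}$ generate a subalgebra $\mathfrak s\cong\mathfrak{sl}_2(\R)$ with Cartan element $2(\mathsf x+\kappa)$, for some $\kappa\in\kk$. The commuting operators $\mathsf x$ and $\mathsf x+\kappa$ have real eigenvalues on $\mathfrak v$, and $\kk$ is compact and acts faithfully there. Hence $\kappa=0$. Taking leading terms identifies $\mathfrak v$ with $V''$ as a symplectic $\mathfrak{sl}_2$-module.

The subalgebra $\mathfrak s\ltimes\mathfrak v$ is complementary to $\kk$. One of its integral manifolds identifies $\Sigma$, near the zero covector over $x$, with an open subset of $G=SL_2(\R)\ltimes V''$. Under this identification, the following objects are left-invariant.
\begin{itemize}
\item The vertical distribution, which is given by $\R\ee\oplus V''_{>0}$.
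\item The field $\vec H$, which is given by an element $\mathsf z\in\mathfrak s$. After conjugating the triple by an element of $\exp(\R\ee)$, we have $\mathsf z=\ff+b\ee$ for some $b\in\R$.
\item The form $\omega|_\Sigma$. It is the sum of the given form on $V''$ and a form on $\mathfrak s$ with kernel $\R\mathsf z$.
\end{itemize}
Write elements of $G$ as products $v\cdot g$, with $v\in V''$ and $g\in SL_2(\R)$. Then for some constant $g_0\ne0$,
\[
\omega|_\Sigma=2g_0\,d\tr\big(\mathsf z\,g^{-1}dg\big)+\tfrac12\,\omega(dv\wedge dv).
\]

\emph{Step 4: coordinates.} Put $g=e^{y\ff}e^{-\theta\hh/2}e^{q\ee}$. Then
\[
g^{-1}dg=e^{-\theta}dy\,\ff-\big(qe^{-\theta}dy+\tfrac12d\theta\big)\hh+\big(dq-q\,d\theta-q^2e^{-\theta}dy\big)\ee,
\]
and so
\[
\tr\big(\mathsf z\,g^{-1}dg\big)=dq-q\,d\theta+(b-q^2)e^{-\theta}dy.
\]
Let $2l_1,\dots,2l_m$ now denote the dimensions of the irreducible summands of $V''$. In suitable Darboux coordinates $(\chi_{a,j},p_{a,j})$ on $V''$, the subspace $V''_{>0}$ is $\{\chi=0\}$, and the linear vector field $-\ff$ has Hamiltonian
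\[
H_0=\tfrac12\sum_ap_{a,1}^2+\sum_{a,j}p_{a,j+1}\chi_{a,j}.
\]
Let $(\chi,p)$ be the coordinates of $e^{-y\ff}v$. Then $\frac12\omega(dv\wedge dv)=dp\wedge d\chi-dH_0\wedge dy$, and the fibers of $\pi$ are the level sets of $(y,\theta,\chi)$. Therefore
\begin{equation}\label{momenta}
\omega|_\Sigma=d\big(p_\theta\,d\theta+p_y\,dy+p\,d\chi\big),\qquad p_\theta=-2g_0q,\qquad p_y=2g_0(b-q^2)e^{-\theta}-H_0 .
\end{equation}

The primitive in~\eqref{momenta} differs from the Liouville form by the differential of a function on the base. After an equivalence, an open piece of $\Sigma$ therefore lies in the hypersurface $H_{\rm S}=2g_0b$, where
\[
H_{\rm S}=\frac{p_\theta^2}{2g_0}+e^\theta(p_y+H_0).
\]
On each fiber this hypersurface is the graph of a quadratic polynomial. So $H$ is the product of $H_{\rm S}-2g_0b$ and a function on the base. That function is $1$, because both Hamiltonians give $\dot y=e^\theta$. Convexity of $H$ gives $g_0>0$. Since $H_{\rm S}$ is the Hamiltonian of~\eqref{schw}, the system is of type~(S).

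\smallskip
Conversely, consider the system~\eqref{schw}. Here $D_j$ is spanned by $\partial_\theta$, the fields $\partial/\partial\chi_{a,i}$ with $i\le j$, and, for $j\ge2$, the drift. The conclusion of Lemma~\ref{bracket} holds, so the framing of Section~\ref{sec-frames} exists and every covector is ample. For every $b$, the formulas~\eqref{momenta} identify the level $H_{\rm S}=2g_0b$ with an open subset of $G$. Left translations preserve the fibers, the form $\omega|_\Sigma$ and the flow. By the argument of the preceding paragraph, they extend to local self-equivalences. They act transitively on the level, so the system is a space form.

\subsection{As many controls as states}

Assume that $s=n$. The cost defines a Riemannian metric, and in terms of the velocity $v$,
\[
H=\tfrac12|v|^2+P(x),\qquad\nabla_tv=Bv-\nabla P.
\]
Here $B$ is the skew endomorphism of a closed two-form. The metric, $B$ and $P$ determine the system up to local equivalence.

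With $\cD=\nabla_t-\frac12B$, the Jacobi equation is $\cD^2X+RX=0$. The symmetric operator $R=R_2(v)+R_1(v)+R_0$ is given by
\[
R_2(v)=\mathrm{Rm}(\cdot,v)v,\qquad\langle R_1(v)X,X\rangle=-\langle(\nabla_XB)v,X\rangle,\qquad R_0=\nabla^2P-\tfrac14B^2.
\]
This is the normal form of Lemma~\ref{DS}, with $K_0=O(n)$. If $n=1$, then $R=P''$ depends only on $H$. So it is constant, and the system is of type~(L).

Let $n\ge2$. The traces of the powers of $R$ and $\cD R$ are polynomials in $v$ that depend only on $H$ on an open set. They are therefore rotation invariant, and hence are polynomials in $H$. Their coefficients are constant, because an interval of energies is attained over every point of $U$. Taking the terms of highest degree, we see that $R_2(v)$ and $(\nabla_v\mathrm{Rm})(\cdot,v)v$ have constant spectra on the unit sphere bundle.

We use two results of Szab\'o~\cite{Sza91}; see also \cite[Theorem~1.2 and Lemma~2.4]{GIS02}.
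\begin{itemize}
\item If $(\nabla_v\mathrm{Rm})(\cdot,v)v$ has constant spectrum on each unit sphere, then $\nabla\mathrm{Rm}=0$.
\item A continuous family of symmetric operators $L_v$ on $\R^n$, $v\in S^{n-1}$, vanishes if it has constant spectrum and satisfies $L_{-v}=-L_v$ and $L_vv=0$.
\end{itemize}
Thus the metric is locally symmetric. A nonflat symmetric space of higher rank has unit vectors for which the kernels of $R_2(v)$ have different dimensions. So the metric is flat or of rank one.

\medskip\noindent
{\bf Case II.1.} Suppose that the metric has rank one. For a unit vector $v$, let $L_v$ be the block diagonal part of $R_1(v)$ with respect to the eigenspaces of $R_2(v)$. The spectrum of $R_2(v)+t^{-1}R_1(v)+t^{-2}R_0$ is independent of $v$. By first order perturbation theory, so is the spectrum of $L_v$. Also $L_v$ is odd in $v$, and $L_vv=0$ since $\ker R_2(v)=\R v$. Hence $L_v=0$.

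This says that $\langle(\nabla_XB)v,X\rangle=0$ whenever $X$ is an eigenvector of $R_2(v)$. In a rank one symmetric space this relation between unit vectors $X$ and $v$ is symmetric. For fixed $X$ we may therefore let $v$ run through a basis, and we get $(\nabla_XB)X=0$. So $\nabla B$ is totally skew, and it vanishes because the two-form is closed. A parallel two-form on such a space is zero or a multiple of the K\"ahler form.

Now $R_1=0$ and $B^2$ is a constant scalar. As $t\to\infty$, the one bounded eigenvalue of $t^2R_2(v)+R_0$ tends to $\langle R_0v,v\rangle$. The spectrum depends only on $H$, so this limit is constant on the unit sphere bundle. Thus $\nabla^2P$ is a constant multiple of the metric. Differentiating gives $\mathrm{Rm}(\cdot,\cdot)\nabla P=0$, so $P$ is constant. The system is of type~(R).

\medskip\noindent
{\bf Case II.2.} Suppose that the metric is flat. Then $\tr R$ is constant and $\tr R^2=c_1H+c_2$. Using Hilbert--Schmidt norms, we get
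\[
\operatorname{div}B=0,\qquad\Delta P+\tfrac14|B|^2=\text{const},\qquad|R_1(v)|^2=\tfrac12c_1|v|^2,\qquad|R_0|^2=c_1P+c_2.
\]
Summing the third equation over an orthonormal basis, and using that the two-form is closed, gives $\frac34|\nabla B|^2=\frac n2c_1$. The form is closed and coclosed, so $B$ is harmonic and $0=\Delta|\nabla B|^2=2|\nabla^2B|^2$. Thus $B$ is affine; let $B_1$ be its linear part.

It follows that $P$ is the sum of a polynomial of degree at most four and a harmonic function. So $R_0$ is the sum of a polynomial of degree at most two and a harmonic matrix $\mathcal H$. Applying $\Delta^3$ to the fourth equation gives $8|\nabla^3\mathcal H|^2=0$. Hence $P$ is a polynomial of degree at most four.

Suppose that $c_1>0$. The quartic part $P_4$ of $P$ is nonnegative by the fourth equation, and $\Delta P_4=-\frac14|B_1|^2$. A nonnegative superharmonic function that vanishes at a point is zero. So $B_1=0$, which contradicts $c_1>0$.

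Therefore $c_1=0$ and $B$ is constant. Then $R_0$ is harmonic and has constant norm, so it is constant. Thus $P$ is quadratic, and the system is of type~(L).

\medskip
We can now state the classification.

\begin{Theorem}\label{main}
Let a smooth control-affine system with quadratic cost, having $n$ states and $s$ pointwise independent controls, be a space form on an open set $\Omega\subset T^*M$. Then near every point of $\pi(\Omega)$ it is equivalent to an open subset of one of the following:
\begin{itemize}
\item[\rm(L)] a controllable linear-quadratic problem;
\item[\rm(R)] a rank one symmetric space, with magnetic field zero or a constant multiple of the K\"ahler form, in which case $s=n\ge2$;
\item[\rm(S)] a Schwarzian system~\eqref{schw}, in which case $s=m+1$ and $n=2+l_1+\dots+l_m$.
\end{itemize}
Conversely, each of these is a space form on its whole cotangent bundle. The three types are mutually inequivalent. In type {\rm(S)}, the number $g_0$ and the unordered list $l_1,\dots,l_m$ are invariants.
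\end{Theorem}

\begin{proof}
The classification and the converse for (S) were proved above. In type (L), the linearized flow is the same along all extremals. In type (R), the isometries that preserve the magnetic field act transitively on each energy level.

An equivalence preserves $D_1$ and its metric, and changes the drift only by a section of $D_1$. The leaves of $D_1$ are flat in type (L) and are the whole nonflat space in type (R). In type (S) with $m\ge1$, they are proper submanifolds of constant curvature $-1/(4g_0)$. For $m=0$, the unit control field satisfies
\[
[v_1,[v_1,v_0]]\equiv\pm g_0^{-1/2}[v_1,v_0]\pmod{D_1},
\]
whereas the left side lies in $D_1$ in type (L). Finally, the ranks of the $D_j$ determine the $l_a$.
\end{proof}

\begin{Corollary}
Let the system be a space form on $\Omega$. The following hold near every point of $\pi(\Omega)$.
\begin{enumerate}
\item If all covectors in $\Omega$ have congruent Jacobi curves, then the system is equivalent to a linear-quadratic problem.
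\item If $s=1$, then the system is equivalent to a linear-quadratic problem or to~\eqref{cmw}.
\item The control distribution is involutive. In particular, no bracket-generating sub-Riemannian structure of rank $s<n$ is a space form, even after a drift and a potential are added.
\end{enumerate}
\end{Corollary}

\begin{proof}
In Cases I.2 and II.1, the invariant $|R|^2$ is a nonconstant polynomial in $H$. This gives the first statement. For the second, put $y=x^1$ and $e^\theta=x^2$ in~\eqref{cmw}, where $x^2>0$. The cost becomes $\frac12g_0(\dot\theta-j_0)^2$, which differs from $\frac12g_0\dot\theta^2$ by a total derivative and a constant. The third statement is part of Lemma~\ref{bracket}.
\end{proof}

\section{Optimal control problem for the Schwarzian systems}

Along a trajectory of~\eqref{schw} the coordinate $y$ is increasing, so $w_a=\chi_{a,l_a}$ may be regarded as a function of $y$. The cost is then
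\begin{equation}\label{split}
\frac{g_0}2\int\dot\theta^2\,dt+\frac12\sum_a\int\Big(\frac{d^{l_a}w_a}{dy^{l_a}}\Big)^2dy .
\end{equation}
Hamilton's equations on the level $H_{\rm S}=2g_0b$ give
\[
\dot y=e^\theta,\qquad\dot\theta=-2q,\qquad\dot q=b-q^2,\qquad\frac{d^{2l_a}w_a}{dy^{2l_a}}=0.
\]
Therefore
\[
\frac{\dddot y}{\dot y}-\frac32\Big(\frac{\ddot y}{\dot y}\Big)^2=\ddot\theta-\tfrac12\dot\theta^2=-2b,
\]
so the energy is $-g_0$ times the Schwarzian derivative of $y(t)$. There are three subcases.
\begin{itemize}
\item If $b>0$, then $y$ is a linear fractional function of $\tanh(\sqrt b\,t)$.
\item If $b=0$, then $y$ is a linear fractional function of $t$.
\item If $b<0$, then $y$ is a linear fractional function of $\tan(\sqrt{-b}\,t)$.
\end{itemize}
In each subcase $w_a$ is a polynomial in $y$ of degree less than $2l_a$. For $m=0$ these are the curves found in~\cite{CMW13}. They are all optimal.

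\begin{Proposition}
For every $\tau>0$, any two states of~\eqref{schw} with $y_0<y_1$ are joined in time $\tau$ by exactly one normal extremal trajectory. It is the unique minimizer.
\end{Proposition}

\begin{proof}
The second term of~\eqref{split} is an integral over the fixed interval $[y_0,y_1]$. It is uniquely minimized by the Hermite interpolation polynomials of the boundary data.

It remains to minimize $\int\dot\theta^2dt$ with fixed endpoints and with $\int e^\theta dt=y_1-y_0$. A minimizer exists by the direct method. It satisfies $\ddot\theta=\mu e^\theta$ for some constant $\mu$, so it gives a normal extremal trajectory.

Every extremal defined on $[0,\tau]$ has $b>-\pi^2/\tau^2$ and satisfies
\[
\frac{y_1-y_0}{\sqrt{\dot y(0)\dot y(\tau)}}=\frac{\sinh(\sqrt b\,\tau)}{\sqrt b}=\tau\prod_{k\ge1}\Big(1+\frac{b\tau^2}{k^2\pi^2}\Big).
\]
The right side is strictly increasing in $b$ on this range. So the boundary data determine $b$, and then they determine the linear fractional function.
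\end{proof}

\section{Conclusion}

Among bracket-generating systems without drift or potential, the only space forms are Riemannian. A drift allows linear-quadratic problems with fewer controls than states, and exactly one further family. The members of that family have a symmetry group $SL_2(\R)\ltimes V''$ that acts locally transitively on every energy level. This group preserves the cost only up to total derivatives, so point-affine isometries detect only part of it.

The classification also accounts for the four cases that are solved in closed form in~\cite{CMW13}. Case~1.2 is a Schwarzian system. Cases~1.1, 2.1.1 and~2.1.2 contain a clock $\dot x^1=1$, and so have no ample covectors. Once the clock is removed (in Case~1.1, after taking $e^{c_1x^1}x^2$ as the state), the first two are linear-quadratic and the third is again Case~1.2.

Lemma~\ref{bracket} uses only one energy level, but the rest of the argument uses an interval of levels. We do not know the classification when the Jacobi curves are assumed to be congruent on a single level only.

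\appendix

\section{The bracket condition}\label{appA}

In this appendix we prove Lemma~\ref{bracket}. We first derive two algebraic identities that hold on the zero energy level. We then show that, if the lemma fails, a rescaled limit of the system violates one of them.

\subsection{Two identities}

Let $Z_1,\dots,Z_n$ be a local frame with $Z_i=v_i$ for $i\le s$. Write
\[
[v_i,Z_a]=\sum_bc_{ia}^bZ_b\quad(0\le i\le s).
\]
In this appendix $h_1,\dots,h_n$ are the components of a covector in this frame, and $u=(h_1,\dots,h_s)$. Describe a tangent vector to $T^*U$ by $\delta x=\sum\xi^aZ_a$ and $\delta h$. Then $J_\lambda(t)$ is a graph $\xi=\Gamma_\lambda(t)\,\delta h$. The Taylor coefficients of $\Gamma_\lambda$ at $t=0$ are polynomials in $\lambda$. Put
\[
\Delta_\lambda(t,t')=\det\big(\Gamma_\lambda(t)-\Gamma_\lambda(t')\big).
\]

We will twice meet a linearized system of the form
\begin{equation}\label{gram}
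\dot\xi=-M(t)\xi+(\delta u,0),\qquad\dot{\delta h}=M(t)^T\delta h,\qquad\delta u=(\delta h_1,\dots,\delta h_s).
\end{equation}
For such a system, $-\Gamma(t)$ is the Gram matrix in $L^2[0,t]$ of the functions $\delta u$ given by a basis of initial values $\delta h(0)$. Suppose that the basis can be chosen so that these functions have linearly independent leading Taylor monomials, of degrees $\nu_1,\dots,\nu_n$. Then $\det\Gamma(t)$ vanishes to order exactly $\sum(2\nu_a+1)$.

Fix a zero covector as a reference, and use the subscript $0$ for it. Its linearized system has the form~\eqref{gram}, and ampleness provides such a basis. So $\det\Gamma_0(t)$ vanishes to a finite order $N$. The time shifts of $J_0$ are congruent to $J_0$. Hence $\Delta_0(t,t')$ is $(t-t')^N$ times a function that is nonzero at the origin.

The Taylor series of the Pl\"ucker coordinates of $J_0(t)$ span a finite-dimensional space. Choose a basis $a_i(t)=t^{d_i}+\cdots$ of it, with distinct $d_i$. Suppose that $J_\lambda$ is congruent to $J_0$. Then every entry $\sigma(t)$ of $\Gamma_\lambda(t)$ is a quotient of two elements of this space. Also $\Delta_\lambda(t,t')=c\,r(t)r(t')\Delta_0(t,t')$ for a constant $c$ and a function $r$. Consequently the following statements hold for formal power series.
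\begin{itemize}
\item[(i)] The series $a_i$ and $a_i\sigma$, taken together, are linearly dependent.
\item[(ii)] $\Delta_\lambda(t_1,t_2)\Delta_\lambda(t_3,t_4)\Delta_0(t_1,t_3)\Delta_0(t_2,t_4)=\Delta_\lambda(t_1,t_3)\Delta_\lambda(t_2,t_4)\Delta_0(t_1,t_2)\Delta_0(t_3,t_4)$.
\end{itemize}
Both are systems of polynomial equations in $\lambda\in T_x^*U$, and they hold for small covectors of zero energy. They therefore hold on the whole annihilator of $D_1+\R v_0$. If $v_0(x)\notin D_1$, they hold on the whole paraboloid $H=0$.

\subsection{Rescaling}

Suppose that weights $w_a\ge\frac12$ are given, with $w_a=\frac12$ exactly for $a\le s$. Suppose also that, near $x$,
\begin{equation}\label{wts}
c_{0a}^b=0\ \text{ if }w_b>w_a+1,\qquad c_{ia}^b=0\ \text{ if }w_b>w_a+\tfrac12\quad(i\ge1).
\end{equation}
Let $\hat c$ denote the values at $x$ of the coefficients for which equality of weights holds, the others being replaced by zero. Put $M(u)=\hat c_0+\sum u^i\hat c_i$.

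In Hamilton's equations and their linearization, substitute
\[
t\to\epsilon t,\qquad h_a\to\epsilon^{-w_a}h_a,\qquad\delta h_a\to\epsilon^{-w_a}\delta h_a,\qquad\xi^a\to\epsilon^{w_a}\xi^a.
\]
The coefficients $c_{0a}^b$ and $c_{ia}^b$ acquire the factors $\epsilon^{1+w_a-w_b}$ and $\epsilon^{1/2+w_a-w_b}$. The terms containing their derivatives acquire a further positive power of $\epsilon$, and $\dot x=O(\epsilon^{1/2})$. So as $\epsilon\to0$ the equations converge smoothly to
\begin{equation}\label{limit}
\dot h=M(u)^Th,\qquad\dot{\delta h}=M(u)^T\delta h+\sum_i\delta u^i\,\hat c_i^{\,T}h,\qquad\dot\xi=-M(u)\xi+(\delta u,0).
\end{equation}

Call an initial value $h(0)$ \emph{admissible} if it is a limit of rescaled covectors that satisfy (i) and (ii). Let $\Gamma$ and $\Delta$ be the corresponding data of~\eqref{limit}. In the limit, $a_i$ is replaced by $t^{d_i}$ and $\Delta_0$ by a multiple of $(t-t')^N$. Linear dependence persists in the limit. So for admissible initial values:
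\begin{itemize}
\item[(i$'$)] every entry of $\Gamma(t)$ is a rational function of $t$;
\item[(ii$'$)] if $\det\Gamma(t)\not\equiv0$, then it vanishes to order exactly $N$.
\end{itemize}
To get (ii$'$), put $t_2=0$ in the limit of (ii) and compare the orders in $t_1$.

\subsection{Proof of Lemma~\ref{bracket}}

Suppose that the lemma fails. Let $k$ be the least index such that $[D_1,D_k]\not\subset D_k$ somewhere. Put $\bar D_j=D_j+\R v_0$, with $\bar D_0=\R v_0$. Restrict to an open set on which the inclusion fails at every point and all the $\bar D_j$ have constant rank. Let $k'\ge k$ be the least index such that $[D_1,D_{k'}]\not\subset\bar D_{k'}$ at some point $x$ of this set. If there is none, put $k'=\infty$ and let $x$ be any point of the set. Note that $v_0\notin D_k$ if $k'>k$.

Put $Y_a^i=\ad_{v_0}^iv_a$. We will use the following consequence of the Jacobi identity. Let $\tilde D$ stand for either $D$ or $\bar D$, and suppose that $[D_1,D_j]\subset\tilde D_j$ for $j<\ell$. Induction on $i$ gives $[Y_a^i,Y_b^j]\in\tilde D_{i+j+1}$ for $i+j\le\ell-2$. Applying $\ad_{v_0}$ when $i+j=\ell-2$, we obtain
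\begin{equation}\label{symm}
[v_a,Y_b^{\ell-1}]\equiv(-1)^\ell[v_b,Y_a^{\ell-1}]\pmod{\tilde D_\ell}.
\end{equation}

\medskip\noindent
{\bf Case A.1.} Suppose that $k=1$ or $k'<\infty$. We choose an index $\ell$, weights, and an admissible initial value as follows.
\begin{itemize}
\item If $k'=k$, put $\ell=k$. Take a frame adapted to $D_1\subset\dots\subset D_k$. Give weight $j-\frac12$ to the vectors added at step $j$, and weight $k$ to the remaining vectors. Choose $\eta\in\bar D_k^\perp$ that does not annihilate $[D_1,D_k]$. The covectors $\epsilon^{-k}\eta$ show that $h(0)=\eta$ is admissible.
\item If $k=1<k'$, put $\ell=1$. Use the same weights, with $v_0$ among the frame vectors of weight~$1$. Take the covectors of zero energy whose only nonzero components are $h_1=\epsilon^{-1/2}$ and $h_{v_0}=-\frac12\epsilon^{-1}$. Let $\eta$ be the part of weight $1$ of their rescaled limit. It does not annihilate $[D_1,D_1]$.
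\item If $2\le k<k'<\infty$, put $\ell=k'$. Include $v_0$ in the frame, with weight $k$. For $j\le k'$, take sections of $D_j$ that complete $\bar D_{j-1}$ to $\bar D_j$, with weight $j-\frac12$. Give weight $k'$ to the remaining vectors. Choose $\eta\in\bar D_{k'}^\perp$ that does not annihilate $[D_1,D_{k'}]$, and use the covectors $\epsilon^{-k'}\eta$.
\end{itemize}
In each case~\eqref{wts} holds, by the minimality of $k$ and $k'$. In the third case we also use that $[v_i,v_0]\in D_2$, and that the frame vectors added up to step $j$ span $D_j$ when $j\le k$.

In~\eqref{limit}, the components of $h$ and $\delta h$ of integer weight are constant. Take a solution for which those of $\delta h$ vanish. Differentiating $\delta u$ repeatedly gives
\[
\delta u^{(\ell)}=B\,\delta u,\qquad B_{ai}=\eta\big([v_i,Y_a^{\ell-1}]\big).
\]
The matrix $B$ is nonzero, and by~\eqref{symm} it is symmetric or skew. Choose $\delta u(0)$ outside its kernel. Then $B^r\delta u(0)\ne0$ for all $r$, so $\delta u$ is entire and is not a polynomial.

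On the other hand, $\dot\xi^i=\delta u^i$ for $i\le s$. So the first $s$ components of $\Gamma(t)\delta h(0)$ are $-\int_0^t\delta u$. This contradicts~(i$'$).

\medskip\noindent
{\bf Case A.2.} Suppose that $k\ge2$ and $k'=\infty$. Give $v_0$ weight $k$. For every $j$, give weight $j-\frac12$ to sections of $D_j$ that complete $\bar D_{j-1}$ to $\bar D_j$. Again~\eqref{wts} holds.

The map $\hat c_0$ is the shift $\bar D_j/\bar D_{j-1}\to\bar D_{j+1}/\bar D_j$ induced by $\ad_{v_0}$. For $i\ge1$, the map $\hat c_i$ takes values in $\R v_0$ and is determined by
\[
[v_i,Y_a^{k-1}]\equiv B_{ai}v_0\pmod{D_k}.
\]
Here $B$ is nonzero, and is symmetric or skew by~\eqref{symm}.

On the paraboloid $H=0$, the rescaled component $h_{v_0}$ equals $-\frac12\epsilon^{k-1}|u|^2$. So every initial value with $h_{v_0}=0$ is admissible. For these initial values, the linearized equations in~\eqref{limit} have the form~\eqref{gram}.

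Let $L_j\subset\R^s$ be the orthogonal complement of the kernel of $\hat c_0^{\,j}$ on $D_1$. These subspaces decrease with $j$. The control $u(t)$ can be any element of the space
\[
\mathcal L=\bigoplus_jt^jL_j,
\]
which has dimension $n-1$. The functions $\delta u$ are spanned by $\mathcal L$ and one more function $u_*$, which comes from $\delta h_{v_0}=1$. It solves $u_*^{(k)}=Bu$ with zero initial data.

The matrix $B$ vanishes on $L_{k-1}^\perp$, so $BL_{k-1}\ne0$. Let $i$ be the largest index with $BL_i\ne0$; then $i\ge k-1\ge1$. Choose $w\in L_i$ with $Bw\ne0$. Since $BL_{i+1}=0$ and $B^T=\pm B$, the vector $Bw$ is orthogonal to $L_{i+1}$.

Now take $u=t^iw$, and then $u=t^{i-1}w$. The function $u_*$ is a nonzero multiple of $t^{i+k}Bw$ in the first case and of $t^{i+k-1}Bw$ in the second. Since $k\ge2$, neither monomial lies in $\mathcal L$. So $\det\Gamma(t)$ vanishes to a finite order in both cases, and the two orders differ by $2$. This contradicts~(ii$'$) and completes the proof. \qed

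\section{The algebraic lemma}\label{appB}

In this appendix we prove Lemma~\ref{algebra}. Using $\omega$, identify $V^*\otimes\g$ with $V\otimes S^2V$. The kernel of $\partial$ is then $S^3V$.

Let $\mathcal U\subset\g$ be the irreducible module generated by $\rho$; it has dimension $2j+1$. Let $V'$ be the module generated by $\eta$, and let $V''$ be its skew-orthogonal complement. In case (a), $V'$ is irreducible of dimension $2l$, with $l\le j$. In case (b), it is the sum of an irreducible module of dimension $2j+2$ and possibly one of dimension $2j$.

The map $\xi\mapsto\xi\otimes\rho$ induces an isomorphism
\[
V'/\ff^{2j+1}V'\cong(V'\otimes\mathcal U)/\im\ff.
\]
Hence $\eta\otimes\rho\notin\im\ff$. In case (b), the same holds for the component of $\eta$ in the larger summand. So $\eta\otimes\rho$ is congruent modulo $\im\ff$ to a nonzero highest weight vector $C_0\in V'\otimes\mathcal U$.

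Suppose that $\bar\partial(\eta^\flat\otimes\rho)\in\ff\,\cT$. Then $\bar\partial C_0\in\ker\ee\cap\im\ff=0$. Therefore $\partial(C_0+\alpha)=0$ for some $\alpha\in V^*\otimes\kk$.

We first show that $\alpha=0$. The tensor $C_0$ vanishes on $V''$. So for $\xi,\zeta\in V''$, the expression $\beta(\xi,\zeta)=\alpha(\xi)\zeta$ is symmetric. It commutes with $\mathfrak{sl}_2$ in the second argument, hence in both. Therefore
\[
\ee\ff\beta(\xi,\zeta)=\beta(\ee\xi,\ff\zeta)=\ff\ee\beta(\xi,\zeta).
\]
Since $\hh$ is invertible on $V$, we get $\beta=0$. Thus $\alpha(\xi)$ annihilates $V''$ and preserves $V'$. It acts by real scalars on the nonisomorphic summands of $V'$, and these scalars vanish because $\kk$ is compact. So $\alpha(V'')=0$.

Now let $\xi\in V'$. Then $C_0(\xi)+\alpha(\xi)$ annihilates $V''$. Restriction to $V''$ is equivariant, $\alpha(\xi)$ is invariant, and $\mathcal U$ is irreducible and nontrivial. So both terms annihilate $V''$. As before, $\alpha(\xi)=0$. Since $C_0\ne0$, all of $\mathcal U$ annihilates $V''$. We conclude that $\mathcal U\subset S^2V'$ and that \emph{$C_0$ is totally symmetric}.

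\medskip\noindent
{\bf Case (a).} Identify $V'$ with $\R[\mu]/(\mu^{2l})$, with $\ff$ acting as multiplication by $\mu$ and with $\eta=\mu^{2l-1}$. Then
\[
V'^{\otimes3}/\im\ff=\R[\mu_1,\mu_2]/\big(\mu_1^{2l},\ \mu_2^{2l},\ (\mu_1+\mu_2)^{2l}\big).
\]
The element $\rho$ is represented by a form $\rho(\mu_2,\mu_3)$ of degree $d=2l-1-j$, and $0\le d\le l-1$. Since $\rho\notin\im\ff$, we have $\rho(1,-1)\ne0$. The class of $C_0$, which is that of $\eta\otimes\rho$, is $\rho(1,-1)\,\mu_1^{2l-1}\mu_2^d$.

Symmetry in the first two factors therefore gives forms $q_1,q_2,q_3$ of degree $d-1$ (zero if $d=0$) with
\[
\mu_1^{2l-1}\mu_2^d-\mu_1^d\mu_2^{2l-1}+\mu_1^{2l}q_1+\mu_2^{2l}q_2=(\mu_1+\mu_2)^{2l}q_3 .
\]
The left side is nonzero and contains at most $2d+2\le2l$ monomials. By Descartes' rule of signs, a nonzero polynomial with a negative root of multiplicity $2l$ contains at least $2l+1$ monomials. This is a contradiction.

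\medskip\noindent
{\bf Case (b).} Write
\[
C_0=\sum_{i=0}^{2j}\eta_i\otimes\ad_\ff^i\rho,\qquad\eta_i\in V'_{1/2-j+i}.
\]
The equation $\ee C_0=0$ makes $\eta_i$ a nonzero multiple of $\ee^i\eta_0$. The component of $C_0$ in the larger summand of $V'$ is nonzero, so the same is true of $\eta_0$. Hence $\eta_0,\dots,\eta_{2j}$ are nonzero, and they are linearly independent.

The contractions of $C_0$ in its last two factors span the space $\langle\eta_0,\dots,\eta_{2j}\rangle$, which has odd dimension. The contractions in its first two factors span $\mathcal U\cdot V$. This is a submodule of $V$, so it has even dimension. For a symmetric tensor the two spaces coincide, and this is a contradiction. \qed

\end{document}
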